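\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Defect $o(\sqrt{\Delta})$ saves only $o(\Delta)$ colors\\ in fast distributed coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{titlepage}
\def\thepage{}
\maketitle
\begin{abstract}
In a $d$-defective coloring every vertex shares its color with at most $d$ neighbors. Barenboim and Elkin (STOC'09) showed that, on graphs of maximum degree $\Delta$, both a legal $(\Delta+1)$-coloring and a $d$-defective coloring with about $(\Delta/d)^2$ colors can be computed in $O(\Delta)+\frac12\log^* n$ rounds. For $d$ below $\sqrt{\Delta}$ their defective coloring uses more colors than their legal one. We ask how many of the $\Delta+1$ colors such a small defect can save for a {\em fast} algorithm, one that runs in $o(\log n)$ rounds when $\Delta$ is fixed. The known lower bounds leave open that defect $1$ already saves half of them.

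We prove that a fast algorithm needs more than $\Delta-2\sqrt{d}\,\Delta^{3/4}$ colors, even on trees. We also give a three-sweep algorithm with running time $O(\Delta)+\frac12\log^* n$. It uses $\Delta+1-d^2$ colors when $\Delta\ge d(d+1)^2$, and $(1+o(1))\Delta^2/(\Delta+d^2)$ colors when $d=o(\Delta)$. Hence $(1-o(1))\Delta$ colors are necessary if and only if $d=o(\sqrt{\Delta})$. For all $0\le d\le\Delta$ we show that the optimal number of colors is $\Theta(\Delta^2/(\Delta+d^2))$.

The lower bound is based on determinacy games whose values are convex sets. We play $\Delta$ such games at the same time, and coordinate them through the smallest root of a rook polynomial.
\end{abstract}
\end{titlepage}

\section{Introduction}

We work in the LOCAL model of distributed computing \cite{L92}. The network is an $n$-vertex graph $G=(V,E)$ of maximum degree at most $\Delta$, and its vertices are processors with distinct identifiers. In each synchronous round a vertex may exchange messages with all its neighbors, and at the end it outputs its own color. The {\em running time} is the number of rounds. We call a deterministic algorithm {\em fast} if, for fixed $\Delta$, its running time is $o(\log n)$. In particular, an algorithm that takes $f(\Delta)+O(\log^* n)$ rounds is fast, however large the function $f$ is.\\

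\noindent\textbf{1.1 Coloring with a Small Defect}\\
A coloring is {\em $d$-defective} if no vertex has more than $d$ neighbors of its own color \cite{CCW86}. Let $\chi(\Delta,d)$ be the least number of colors with which a fast algorithm can compute a $d$-defective coloring of every graph of maximum degree at most $\Delta$. It is known that $\chi(\Delta,0)=\Delta+1$ \cite{L92,BFH16,CKP19}.

In STOC'09 Barenboim and Elkin \cite{BE09} obtained a $(\Delta+1)$-coloring in $O(\Delta)+\frac12\log^* n$ rounds. Their basic tool, Procedure Refine, sweeps twice over a legally colored graph and produces a $\lfloor\Delta/p\rfloor$-defective $p^2$-coloring. Independently, Kuhn \cite{K09} obtained the same tradeoff up to a constant factor. So $\chi(\Delta,d)$ is bounded both by $\Delta+1$ and by roughly $(\Delta/d)^2$. These two bounds meet at $d\approx\sqrt\Delta$, and below this point Procedure Refine is worse than not using the defect at all. This is in sharp contrast with what exists: by a theorem of Lov\'asz \cite{L66}, $\lfloor\Delta/(d+1)\rfloor+1$ colors always suffice. It is therefore natural to ask:

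\begin{quote}
{\em How many of the $\Delta+1$ colors can a fast algorithm save if it is allowed a small defect?}
\end{quote}

Little is known about this range. Repeatedly removing a maximal independent set (MIS) saves $d$ colors, and in CIAC'19 Balliu et al.\ \cite{BHL19} saved three colors with defect $2$. In STOC'22 Balliu, Brandt, Kuhn and Olivetti \cite{BBKO22} proved that a fast algorithm needs more than $\Delta/(d+1)$ colors even on trees. To our knowledge no better lower bound is known for small $d$ and large $\Delta$ (see the account in \cite{FK26}). For example, $\chi(\Delta,1)$ was only known to lie between $\Delta/2$ and $\Delta$.

We show that a small defect saves almost nothing. Specifically,
$$\chi(\Delta,d)\;>\;\Delta-2\sqrt{d}\,\Delta^{3/4}.$$
With at most this many colors the problem takes $\Omega(\log_\Delta n)$ deterministic and $\Omega(\log_\Delta\log n)$ randomized rounds, even on trees. Thus defect $1$, and even defect $\Delta^{0.49}$, leaves the required number of colors at $(1-o(1))\Delta$.

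In the other direction we devise Procedure Reserve, which sweeps over the graph three times and runs in $O(\Delta)+\frac12\log^* n$ rounds. It saves $d^2$ colors when $\Delta\ge d(d+1)^2$, and it uses $(1+o(1))\Delta^2/(\Delta+d^2)$ colors whenever $d=o(\Delta)$. For $d=\sqrt\Delta$ this is about $\Delta/2$, half of what either algorithm of \cite{BE09} uses. (Removing MISs and then applying Procedure Refine also gives a quadratic saving, but only of about $d^2/4$ colors.) Table 1 lists the old and the new bounds.

It follows that $\chi(\Delta,d)=(1-o(1))\Delta$ holds {\em exactly} when $d=o(\sqrt\Delta)$. The point at which the two bounds of \cite{BE09} meet is thus a threshold of the problem itself. Our results also give $\chi(\Delta,d)=\Theta(\Delta^2/(\Delta+d^2))$ for all $0\le d\le\Delta$. We do not determine the lower-order term below the threshold: there the number of colors saved lies between $\Omega(d^2)$ and $O(\sqrt d\,\Delta^{3/4})$.\\

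\begin{table}[t]
\begin{center}
\small
\begin{tabular}{|l|l||l|l|}
\hline
Colors that suffice & Reference & Colors that are necessary & Reference\\
\hline\hline
$(\lfloor\Delta/(d+1)\rfloor+1)^2$ & \cite{BE09} & $3$, for $d\le\Delta-2$ & \cite{BHL19}\\
\hline
$\Delta+1-d$ & see \cite{BHL19} & $4$, for $d\le(\Delta-3)/2$ & \cite{BBKOS24}\\
\hline
$\Delta-2$, for $d=2$, $\Delta\ge6$ & \cite{BHL19} & more than $\Delta/(d+1)$ & \cite{BBKO22}\\
\hline
$\Delta+1-d^2$, for $\Delta\ge d(d+1)^2$ & {\bf This paper} & more than $\Delta-2\sqrt d\,\Delta^{3/4}$ & {\bf This paper}\\
\hline
$(1+o(1))\frac{\Delta^2}{\Delta+d^2}$, for $d=o(\Delta)$ & {\bf This paper} & more than $\frac15\cdot\frac{\Delta^2}{\Delta+d^2}$ & {\bf This paper}\\
\hline
\end{tabular}
\end{center}
\caption{Bounds on the number of colors of a fast $d$-defective coloring algorithm.}
\end{table}

\noindent\textbf{1.2 Color-Dependent Defects}\\
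Lov\'asz's theorem allows each color $c$ its own defect $d_c$, and guarantees a coloring whenever $\sum_c(d_c+1)>\Delta$. We prove our lower bound in the same generality. It states that there is no fast algorithm with $q\le\Delta$ colors if
\begin{equation}\label{eq:hard}
\sqrt{d_1^2+\dots+d_q^2}\;\le\;\bigl(\sqrt\Delta-\sqrt q\,\bigr)^2 .
\end{equation}
This condition has no error term, and it applies to every $\Delta\ge2$. For $q=\Delta$ and zero defects it gives the known hardness of $\Delta$-coloring. For $q\le(1-\epsilon)\Delta$ it shows that a fast algorithm must be allowed a root-mean-square defect above $\epsilon^2\sqrt\Delta/4$, however the defect is divided among the colors.\\

\noindent\textbf{1.3 Our Techniques}\\
Our lower bound starts from the determinacy method of Marks \cite{M16}, in the finite form of Brandt et al.\ \cite{BCG22}. There the two endpoints of an edge take turns building the input tree, and one asks which of them can force a given color. We replace this yes-or-no value by a pair of convex subsets of $\mathbb{R}_+^q$, one for each player. A vector in a player's set describes, for all colors at once, how much defect this player can cause at the other endpoint. The two sets are antiblockers of each other in the sense of Fulkerson \cite{F71}, so they cannot both be small. This is a geometric form of the product inequality that limits two-party sampling protocols, due to Goldreich, Goldwasser and Linial \cite{GGL98}.

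The main difficulty is to combine the $\Delta$ games around one vertex. As the games proceed, each vector is repeatedly written as a convex combination of other vectors, and we must commit to one of them. At the end the vectors together must be large in {\em every} color. Independent random choices do not achieve this. Each game may end by blocking a single random color, and then about $q\ln q$ games are needed to block them all, whereas we have only $(1+o(1))q$ games. Instead, we arrange the vectors as the rows of a matrix, and choose so that the smallest root of its rook polynomial never decreases. The selection rule is that of the interlacing families of Marcus, Spielman and Srivastava \cite{MSS15}. The right-hand side of (\ref{eq:hard}) comes from the smallest root of a Laguerre polynomial, as in their work on restricted invertibility \cite{MSS22}.

Our algorithm builds on the opposite sweeps of Procedure Refine. The first sweep selects a block of colors and the second selects a color in the block. However, this color is only held in reserve. In a third sweep the vertices are colored greedily, and a vertex may repeat the color of an earlier neighbor only if it has reserved that color.\\

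\noindent\textbf{1.4 Related Work}\\
Deciding which defective colorings have fast algorithms is posed as an open problem in \cite{BBKOS24,FK26}. These papers concentrate on a constant number of colors, which is the opposite end of the range from ours. Balliu et al.\ \cite{BBKOS24} treat three colors by a computer-assisted round elimination argument. Fuchs and Kuhn \cite{FK26} generalize Procedure Refine, and prove that a class of two-sweep algorithms with a fixed number $q$ of colors cannot guarantee defect below $(1-o(1))\Delta/\sqrt q$. Condition (\ref{eq:hard}) implies this for all fast algorithms. The algorithm of \cite{BHL19} also lets a vertex revise a tentative color, using one special color that is common to all vertices.

A different question is how the running time of a fast algorithm depends on $\Delta$. For $(\Delta+1)$-coloring, time $O(\sqrt\Delta+\log^* n)$ is achieved in \cite{FK26b}, and time $o(\log\Delta/\log\log\Delta)+O(\log^* n)$ is ruled out in \cite{BBD26}. Like \cite{BCG22,BBD26}, we take the identifiers from a graph of large girth.\\

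\noindent\textbf{1.5 The Structure of the Paper}\\
Section 2 fixes notation and states the results that we use. Section 3 presents Procedure Reserve. Section 4, which can be read independently, proves the lower bound and ends by combining the two results.

\section{Preliminaries}

Throughout, $\Delta\ge2$, $[q]=\{1,\dots,q\}$, $\|\cdot\|$ is the Euclidean norm, and logarithms without a base are binary. A {\em $(d_1,\dots,d_q)$-coloring} is a map $V\to[q]$ under which a vertex of color $c$ has at most $d_c$ neighbors of color $c$. A $0$-defective coloring is called {\em legal}. The vertices know $n$ and $\Delta$. Our lower bound allows unbounded messages and holds for identifiers from $[n]$. A randomized algorithm may fail with probability at most $1/n$ on each $n$-vertex input. Our algorithm uses the fact that a legal $(\Delta+1)$-coloring can be computed in $O(\Delta)+\frac12\log^* n$ rounds \cite{BE09}.

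A {\em corner} is a compact convex set $K\subseteq\mathbb{R}_+^q$ that contains a strictly positive vector, and such that $0\le y'\le y\in K$ implies $y'\in K$. Its {\em antiblocker} is
$$K^\circ=\{\alpha\in\mathbb{R}_+^q \mid \ip{\alpha}{y}\le1\mbox{ for all }y\in K\}.$$
The antiblocker is a corner, and $K^{\circ\circ}=K$ \cite{F71,CKLMS90}. For finitely many corners $K_i$, the sets $\bigcap_iK_i$ and $\conv\bigcup_iK_i$ are corners, and directly from the definition,
\begin{equation}\label{eq:dual}
\Bigl(\conv\bigcup\nolimits_iK_i\Bigr)^\circ=\bigcap\nolimits_iK_i^\circ .
\end{equation}

Let $\Gamma$ be a graph with non-negative edge weights. Its {\em matching polynomial} is $\mu_\Gamma(z)=\sum_M(-1)^{|M|}\,\omega(M)\,z^{|V(\Gamma)|-2|M|}$. The sum is over all matchings $M$, including the empty one, and $\omega(M)$ is the product of the weights in $M$.

\begin{thm}[Heilmann and Lieb \cite{HL72}]\label{hl}
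All roots of $\mu_\Gamma$ are real. Denote them, with multiplicity, by $\theta_1(\Gamma)\ge\theta_2(\Gamma)\ge\dots$. Then $\theta_j(\Gamma)\ge\theta_j(\Gamma-v)\ge\theta_{j+1}(\Gamma)$ for every vertex $v$ and every $j<|V(\Gamma)|$.
\end{thm}

We also need non-bipartite Ramanujan graphs of large girth.

\begin{thm}[Morgenstern \cite{M94}]\label{ram}
Let $Q$ be a power of $2$ and let $j\ge2$ be even. There is a $(Q+1)$-regular graph on $Q^{3j}-Q^j$ vertices whose adjacency eigenvalues are all at least $-2\sqrt Q$, and whose girth is at least $\frac23\log_Q(Q^{3j}-Q^j)\ge j$.
\end{thm}

\section{Saving Colors with Three Sweeps}

\noindent\textbf{3.1 Procedure Reserve}\\
Fix a defect $d$, $1\le d\le\Delta$, and let $k=\lfloor\Delta/(d+1)\rfloor+1$. This is the least integer with $k(d+1)\ge\Delta+1$. The palette of the procedure is a disjoint union of {\em blocks} $B_1,\dots,B_m$ that satisfy
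\begin{equation}\label{eq:blocks}
|B_i|\ge k\ \mbox{ for all } i,\qquad\qquad\sum_{i=1}^m\bigl(|B_i|+d\bigr)\ge\Delta+1 .
\end{equation}
In other words, every sufficiently large block saves $d$ colors.

The procedure first computes a legal $(\Delta+1)$-coloring $\varphi$. A neighbor $u$ of $v$ is {\em earlier} than $v$ if $\varphi(u)<\varphi(v)$, and is {\em later} otherwise. A {\em sweep} processes the color classes of $\varphi$, one per round, in increasing or in decreasing order. When a vertex is processed it makes a choice and reports it to its neighbors. A vertex $v$ chooses a block $B(v)$ in the first sweep, a {\em reserve color} $\rho(v)\in B(v)$ in the second, and its final color $\psi(v)\in B(v)$ in the third. The rules are given in Algorithm 1.

\begin{algorithm}[H]
\caption{Procedure Reserve($d,B_1,\dots,B_m$) (code for a vertex $v$; ties are broken arbitrarily)}
\begin{algorithmic}[1]
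\STATE compute a legal $(\Delta+1)$-coloring $\varphi$
\STATE {\bf Sweep 1 (increasing):} let $a_i$ be the number of earlier neighbors $u$ with $B(u)=B_i$
\STATE \quad $B(v):=$ a block $B_i$ that minimizes $a_i/(|B_i|+d)$
\STATE {\bf Sweep 2 (decreasing):} let $\ell_v(c)$ be the number of later neighbors $w$ with $\rho(w)=c$
\STATE \quad $\rho(v):=$ a color $c\in B(v)$ that minimizes $\ell_v(c)$
\STATE {\bf Sweep 3 (increasing):} let $e_v(c)$ be the number of earlier neighbors $u$ with $\psi(u)=c$
\STATE \quad call $c\in B(v)$ {\em admissible} if $e_v(c)+\ell_v(c)\le d$, and in addition $e_v(c)=0$ or $c=\rho(v)$
\STATE \quad $\psi(v):=$ an admissible color
\end{algorithmic}
\end{algorithm}

We first show that step 8 can always be carried out.

\begin{lem}\label{adm}
Every vertex $v$ has an admissible color.
\end{lem}
\begin{proof}
By induction on $\varphi(v)$, all earlier neighbors of $v$ have chosen final colors from their blocks. Let $B=B(v)$, $h=|B|$ and $t=(\Delta+1)/(h+d)$. Since $h(d+1)\ge\Delta+1$ and $h\ge 1$, we have $t\le h$.

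By step 3 and (\ref{eq:blocks}), at most a fraction $(h+d)/(\Delta+1)=1/t$ of the earlier neighbors of $v$ chose $B$. Only these neighbors can have a final color in $B$. So $v$ has at least $t\sum_{c\in B}e_v(c)$ earlier neighbors. It also has at least $\sum_{c\in B}\ell_v(c)$ later neighbors. Define the {\em load} of a color $c\in B$ to be $t\cdot e_v(c)+\ell_v(c)$. Then the loads sum to at most $\Delta$.

Let $\gamma=\ell_v(\rho(v))=\min_{c\in B}\ell_v(c)$. Since $\gamma\le\Delta/h<d+1$, we have $\gamma\le d$. Suppose that no color is admissible. A color $c\ne\rho(v)$ then has $e_v(c)\ge1$ or $\ell_v(c)\ge d+1$, so its load is at least $\min\{t+\gamma,\,d+1\}$. The reserve color has $e_v(\rho(v))\ge d+1-\gamma\ge1$, so its load is at least $t(d+1-\gamma)+\gamma\ge t+\gamma$.

If $t+\gamma\ge d+1$, the loads sum to at least $h(d+1)\ge\Delta+1$. Otherwise they sum to at least
$$(h-1)(t+\gamma)+t(d+1-\gamma)+\gamma\;=\;t(h+d)+\gamma(h-t)\;\ge\;\Delta+1 .$$
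Both cases are impossible.
\end{proof}

\begin{lem}\label{defect}
The coloring $\psi$ is $d$-defective.
\end{lem}
\begin{proof}
Let $c=\psi(v)$. Exactly $e_v(c)$ earlier neighbors of $v$ have color $c$. If a later neighbor $w$ has color $c$, then $e_w(c)\ge1$ because of $v$, and so $c=\rho(w)$ by step 7. Hence at most $\ell_v(c)$ later neighbors have color $c$. Finally, $e_v(c)+\ell_v(c)\le d$ because $c$ is admissible.
\end{proof}

Each sweep takes $\Delta+1$ rounds, and we obtain the following theorem.

\begin{thm}\label{reserve}
If the blocks satisfy (\ref{eq:blocks}), then Procedure Reserve computes a $d$-defective coloring with $\sum_i|B_i|$ colors in $O(\Delta)+\frac12\log^* n$ rounds.
\end{thm}

\noindent\textbf{3.2 Choosing the Blocks}\\
For a small defect we use as many blocks as fit into the sum $\Delta+1$. For a larger defect we use blocks of size exactly $k$.

\begin{col}\label{upper}
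Let $1\le d\le\Delta$ and $F=\Delta^2/(\Delta+d^2)$. In $O(\Delta)+\frac12\log^* n$ rounds one can compute a $d$-defective coloring with at most\\
(a) $\Delta+1-d^2$ colors if $\Delta\ge d(d+1)^2$, and $\Delta+1-d^2/2$ colors if $\Delta\ge(d+1)^2$;\\
(b) $8F$ colors in all cases, and $(1+o(1))F$ colors if $\Delta\to\infty$ and $d=o(\Delta)$.
\end{col}
\begin{proof}
(a) Let $m\ge1$ satisfy $m(k+d)\le\Delta+1$. Take $m$ blocks of size $k$, and enlarge one of them until the sum in (\ref{eq:blocks}) equals $\Delta+1$. This uses $\Delta+1-md$ colors. Note that $k+d\le\Delta/(d+1)+d+1$. If $\Delta\ge d(d+1)^2$, then $d(k+d)\le\Delta-\Delta/(d+1)+d(d+1)\le\Delta$, and we take $m=d$. If $\Delta\ge(d+1)^2$, then $k+d\le2\Delta/(d+1)$, and we take $m=\lfloor(d+1)/2\rfloor\ge d/2$.

(b) Take $\lceil(\Delta+1)/(k+d)\rceil$ blocks of size $k$. The number of colors is at most $k(\Delta+1)/(k+d)+k$. This expression increases with $k$, and $k\le(\Delta+d)/d$. So it is at most
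$$(\Delta+d)\Bigl(\frac{\Delta+1}{\Delta+d^2}+\frac1d\Bigr)=F\cdot\Bigl(1+\frac d\Delta\Bigr)\Bigl(1+\frac1\Delta+\frac1d+\frac d\Delta\Bigr).$$
This is at most $8F$, and it is $(1+o(1))F$ if $\Delta^{1/3}\le d=o(\Delta)$. If $d<\Delta^{1/3}$, then a legal coloring already uses only $\Delta+1=(1+o(1))F$ colors.
\end{proof}

\section{The Lower Bound}

In this section we fix $1\le q\le\Delta$ and non-negative integers $d_1,\dots,d_q$ that satisfy (\ref{eq:hard}). Given an algorithm with a small running time, we construct a tree on which it fails to produce a $(d_1,\dots,d_q)$-coloring. We begin with the potential function that guides the construction. Let
$$\Lambda=\bigl(\sqrt\Delta-\sqrt{q-1}\,\bigr)^2 .$$

\noindent\textbf{4.1 The Smallest Root of the Rook Polynomial}\\
Let $Y$ be a non-negative $\Delta\times q$ matrix. Let $\Gamma_Y$ be the complete bipartite graph between its rows and its columns, in which the edge $(i,c)$ has weight $Y_{ic}$. The {\em rook polynomial} of $Y$ is
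$$R_Y(s)=\sum_M\omega(M)\,(-s)^{q-|M|},$$
where $M$ ranges over the matchings of $\Gamma_Y$. A matching uses each row at most once, so $R_Y$ is an affine function of each single row of $Y$. Also, $\mu_{\Gamma_Y}(z)=(-1)^qz^{\Delta-q}R_Y(z^2)$. By Theorem \ref{hl} it follows that $R_Y(s)=\prod_{j=1}^q(s_j-s)$, where $s_1\ge\dots\ge s_q\ge0$ and $\sqrt{s_j}=\theta_j(\Gamma_Y)$. Our potential is the smallest root, $\lambda(Y)=s_q$.

The next three lemmas show that the potential is large at the start, that we can keep it from decreasing, and that it bounds all the column sums from below.

\begin{lem}\label{start}
If all entries of $Y$ equal $1$, then $\lambda(Y)\ge\Lambda$.
\end{lem}
\begin{proof}
Fix $s$ with $0\le s<\Lambda$. It suffices to show that $R_Y(s)>0$. Define numbers $R_j$ by
$$f(z)=(1+z)^\Delta e^{-sz}=\sum_{j\ge0}R_j\,z^j/j!\,.$$
Then $R_q=\sum_i\binom qi\binom\Delta i\,i!\,(-s)^{q-i}=R_Y(s)$. Comparing coefficients in $(1+z)f'(z)=(\Delta-s-sz)f(z)$ gives $R_0=1$, $R_1=\Delta-s$, and
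$$R_{j+1}=(\Delta-j-s)R_j-js\,R_{j-1}\qquad(j\ge1).$$
Let $\beta=\sqrt{(q-1)s}$. The assumption $s<\Lambda$ means that $\Delta>(q-1)+s+2\beta$. We prove by induction that $R_j>\beta R_{j-1}\ge0$ for $1\le j\le q$. This is clear for $j=1$. If it holds for some $j\le q-1$, then $jsR_{j-1}\le\beta^2R_{j-1}\le\beta R_j$, and so $R_{j+1}\ge(\Delta-(q-1)-s-\beta)R_j>\beta R_j$.
\end{proof}

\begin{lem}\label{choice}
Suppose that row $i$ of $Y$ is a convex combination of non-negative vectors $y^1,\dots,y^m$. Let $Y^l$ be the matrix obtained from $Y$ by replacing row $i$ with $y^l$. Then $\lambda(Y^l)\ge\lambda(Y)$ for some $l$.
\end{lem}
\begin{proof}
We claim that each $R_{Y^l}$ has at most one root smaller than $\lambda(Y)$, counted with multiplicity. This is trivial for $q=1$. Let $q\ge2$. Deleting the vertex of row $i$ from $\Gamma_Y$ or from $\Gamma_{Y^l}$ leaves the same weighted graph $\Gamma'$. By Theorem \ref{hl}, $\theta_{q-1}(\Gamma_{Y^l})\ge\theta_{q-1}(\Gamma')\ge\theta_q(\Gamma_Y)$, which is the claim.

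If the lemma is false, pick $s$ with $\max_l\lambda(Y^l)<s<\lambda(Y)$. Then $R_Y(s)>0$. Each $R_{Y^l}$ has one root below $s$ and all its other roots above $s$, so $R_{Y^l}(s)<0$. But $R_Y(s)$ is a convex combination of the numbers $R_{Y^l}(s)$, a contradiction.
\end{proof}

\begin{lem}\label{column}
For every column $c$, $\sum_iY_{ic}\ge\lambda(Y)$.
\end{lem}
\begin{proof}
Delete the other $q-1$ columns from $\Gamma_Y$, one at a time. What remains is a star $\Gamma'$ with matching polynomial $z^{\Delta-1}(z^2-\sum_iY_{ic})$. Applying Theorem \ref{hl} to each deletion gives $\sqrt{\lambda(Y)}=\theta_q(\Gamma_Y)\le\theta_1(\Gamma')=\sqrt{\sum_iY_{ic}}$.
\end{proof}

\noindent\textbf{4.2 Games with Convex Values}\\
We use the following parameters:
$$\delta=\frac1{8\Delta^3},\qquad\eta=\frac{\Lambda\delta}{2\Delta},\qquad Q=\mbox{the least power of $2$ that is at least }4\delta^{-6}.$$
Note that $\log Q=O(\log\Delta)$. Let ${\cal A}$ be a deterministic algorithm that runs for $T$ rounds on $n$-vertex trees and outputs colors from $[q]$. We do not assume that its output is correct. Let $r=T+1$, and let $H$ be the graph of Theorem \ref{ram} with $j=2r+4$. It has fewer than $Q^{6T+18}$ vertices. Through Lemma \ref{fail} we assume that
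\begin{equation}\label{eq:size}
Q^{6T+18}\le n,
\end{equation}
and we regard the vertices of $H$ as distinct identifiers from $[n]$. The girth of $H$ exceeds $2r+2$. So distinct non-backtracking walks of length at most $r+1$ from one vertex end in distinct vertices.

A {\em $j$-tree around $x$} is a subtree of $H$ in which all leaves are at distance $j$ from $x$ and all other vertices have degree $\Delta$. A {\em test tree} is an $(r+1)$-tree together with a path that is attached to its smallest leaf and carries the unused identifiers of $[n]$ in increasing order. It has $n$ vertices and maximum degree $\Delta$. Every vertex numbers its edges in the order of its neighbors' identifiers. The output of a vertex is then determined by its ball of radius $r$. Hence an $r$-tree around $x$ determines a color of $x$.

For each edge $\{x,w\}$ of $H$ we define a game between two players, named $x$ and $w$. A {\em branch of depth $j$} of the player $x$ is a subtree of $H-w$ rooted at $x$, in which the vertices of depth less than $j$ have $\Delta-1$ children each and the vertices of depth $j$ have none. Branches of $w$ are defined symmetrically. A position consists of one branch for each player, and initially both have depth $0$. The players alternate, and the one with the smaller identifier starts. A move extends the mover's branch by one level. The game ends when both branches have depth $r$. At this point the two branches and the edge $\{x,w\}$ form a tree that contains an $r$-tree around $x$ and an $r$-tree around $w$. So a final position determines the colors of both $x$ and $w$.

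We assign two corners $K_x(P)$ and $K_w(P)$ to every position $P$. First let $P$ be final, and let $a$ and $b$ be the colors of $x$ and $w$, respectively. If $a=b$, set $\sigma(c)=1$ for all $c$. If $a\ne b$, set $\sigma(a)=1/\eta$, $\sigma(b)=\eta$, and $\sigma(c)=1$ for all other $c$. Define
$$K_x(P)=\Bigl\{y\ge0\Bigm|\sum_c\bigl(y(c)/\sigma(c)\bigr)^2\le1\Bigr\},\qquad K_w(P)=\Bigl\{y\ge0\Bigm|\sum_c\bigl(y(c)\,\sigma(c)\bigr)^2\le1\Bigr\}.$$
Exchanging $x$ and $w$ replaces $\sigma$ by $1/\sigma$, so the definition is symmetric in the two players. It guarantees that every $y\in K_w(P)$ satisfies
\begin{equation}\label{eq:leaf}
y(a)\le1\ \mbox{ if }a=b,\qquad\qquad y(a)\le\eta\ \mbox{ if }a\ne b .
\end{equation}
Now let $P$ be a position in which $w$ is to move, and let $P'$ range over the positions that $w$ can move to. Define
\begin{equation}\label{eq:rec}
K_w(P)=\conv\bigcup_{P'}K_w(P'),\qquad\qquad K_x(P)=\bigcap_{P'}K_x(P').
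\end{equation}
If $x$ is to move, the roles are exchanged. The following lemma takes the place of determinacy.

\begin{lem}\label{det}
For every position $P$, $K_x(P)^\circ=K_w(P)$ and $K_w(P)^\circ=K_x(P)$.
\end{lem}
\begin{proof}
The two statements are equivalent, since $K^{\circ\circ}=K$. For a final position they follow from the Cauchy--Schwarz inequality and its equality case. For the other positions they follow by backward induction from (\ref{eq:dual}) and (\ref{eq:rec}).
\end{proof}

We write $K(w,x)$ for the corner of the player $w$ at the initial position of the game on $\{x,w\}$. Thus $K(w,x)^\circ=K(x,w)$.\\

\noindent\textbf{4.3 Choosing the Center}\\
Define the {\em target vector} $u\in\mathbb{R}_+^q$ by $u(c)=d_c/\Lambda+\delta$. We have
$$\Delta\;\ge\;\Lambda\;\ge\;(\sqrt\Delta-\sqrt q)^2+(\sqrt q-\sqrt{q-1})^2\;\ge\;\sqrt{d_1^2+\dots+d_q^2}+\frac1{4\Delta},$$
where the last step uses (\ref{eq:hard}). Therefore
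\begin{equation}\label{eq:norm}
\|u\|\;\le\;1-\frac1{4\Delta\Lambda}+\delta\sqrt q\;\le\;1-\frac1{4\Delta^2}+\frac1{8\Delta^2}\;\le\;1-\delta .
\end{equation}
We now find a vertex at which $\Delta$ disjoint groups of neighbors can each supply the vector $u$.

\begin{lem}\label{center}
There are a vertex $x$ of $H$ and pairwise disjoint sets $N_1,\dots,N_\Delta$ of neighbors of $x$ such that $u\in\conv\bigcup_{w\in N_i}K(w,x)$ for every $i$.
\end{lem}
\begin{proof}
Suppose not. For each vertex $x$, take a maximal family of pairwise disjoint sets $N$ of neighbors of $x$ with $|N|\le q+1$ and $u\in\conv\bigcup_{w\in N}K(w,x)$. The family has at most $\Delta-1$ sets, so it covers fewer than $\Delta^2$ neighbors. Let $U_x$ be the (non-empty) set of the remaining neighbors, and let $C_x=\conv\bigcup_{w\in U_x}K(w,x)$. By maximality and Carath\'eodory's theorem, $u\notin C_x=C_x^{\circ\circ}$. So some $\alpha_x\in C_x^\circ$ has $\ip{\alpha_x}{u}>1$. Scaling it down, we may assume that $\ip{\alpha_x}{u}=1$. All entries of $u$ are at least $\delta$, and hence $\|\alpha_x\|\le1/\delta$.

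Let $(x,w)$ be a uniformly random ordered pair of adjacent vertices of $H$. We bound ${\bf E}\ip{\alpha_x}{\alpha_w}$ in two ways. If $w\in U_x$ and $x\in U_w$, then $\alpha_x\in K(w,x)^\circ$, and by Lemma \ref{det}, $\alpha_w\in K(x,w)^\circ=K(w,x)$. In this case $\ip{\alpha_x}{\alpha_w}\le1$. The remaining pairs have probability at most $2\Delta^2/Q$. Thus
$${\bf E}\ip{\alpha_x}{\alpha_w}\;\le\;1+\frac{2\Delta^2}{Q\,\delta^2}\;<\;1+\delta .$$

On the other hand, the eigenvalue bound of Theorem \ref{ram} implies that every $g:V(H)\to\mathbb{R}$ satisfies ${\bf E}[g(x)g(w)]\ge({\bf E}\,g)^2-\frac2{\sqrt Q}\,{\bf E}[g^2]$. Apply this to each coordinate of $x\mapsto\alpha_x$, and sum over the coordinates. The mean $\bar\alpha={\bf E}\,\alpha_x$ has $\ip{\bar\alpha}{u}=1$, so $\|\bar\alpha\|^2\ge(1-\delta)^{-2}\ge1+2\delta$ by (\ref{eq:norm}). We get
$${\bf E}\ip{\alpha_x}{\alpha_w}\;\ge\;\|\bar\alpha\|^2-\frac2{\sqrt Q\,\delta^2}\;\ge\;1+\delta,$$
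a contradiction.
\end{proof}

\noindent\textbf{4.4 Playing $\Delta$ Games at Once}\\
We grow a tree around the vertex $x$ of Lemma \ref{center}, level by level. We play for the $\Delta$ neighbors of $x$. As in \cite{M16}, the moves of $x$ in each game are copied from our own moves in the other games.

\begin{lem}\label{fail}
If (\ref{eq:size}) holds, then there is a test tree on which the output of ${\cal A}$ is not a $(d_1,\dots,d_q)$-coloring.
\end{lem}
\begin{proof}
Let $x$ and $N_1,\dots,N_\Delta$ be as in Lemma \ref{center}. We maintain vectors $y_1,\dots,y_\Delta\in\mathbb{R}_+^q$ and the matrix $Y$ with entries $Y_{ic}=y_i(c)/u(c)$. Initially $y_i=u$ for all $i$, so $\lambda(Y)\ge\Lambda$ by Lemma \ref{start}. The only way in which we change the vectors is the following {\em selection}. We write one vector $y_i$ as a convex combination of finitely many non-negative vectors, and replace it by one of them for which $\lambda(Y)$ does not decrease. This is possible by Lemma \ref{choice}. So $\lambda(Y)\ge\Lambda$ holds at all times.

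We construct neighbors $w_i\in N_i$ and, for $j=0,1,\dots,r$, a branch $W_i^j$ of depth $j$ of the player $w_i$ in the game on $\{x,w_i\}$. Each $W_i^j$ extends $W_i^{j-1}$. Let $X_i^0$ consist of $x$ alone. For $j\ge1$, let $X_i^j$ consist of $x$, the edges $\{x,w_l\}$ for $l\ne i$, and the branches $W_l^{j-1}$ for $l\ne i$. By the girth of $H$, this is a branch of depth $j$ of the player $x$, and it extends $X_i^{j-1}$. We ensure, by induction on $j$, that at the end of stage $j$,
\begin{equation}\label{eq:inv}
y_i\in K_{w_i}(X_i^j,W_i^j)\qquad\mbox{for all }i.
\end{equation}
\textbf{Base $(j=0)$:} Consider $i=1,\dots,\Delta$ in turn. The vector $y_i=u$ is a convex combination of vectors from the corners $K(w,x)$, $w\in N_i$. A selection replaces it by a vector from one of these corners, and we let $w_i$ be the corresponding neighbor. The vertices $w_i$ are distinct, because the sets $N_i$ are disjoint.\\
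\textbf{Induction step:} At the start of stage $j\ge1$ all the branches $X_i^j$ are already known, since they depend only on the branches $W_l^{j-1}$. Consider $i=1,\dots,\Delta$ in turn, and make the next two moves of the game on $\{x,w_i\}$ in the order that this game prescribes. On the turn of $x$, extend its branch to $X_i^j$. By (\ref{eq:rec}), the corner of $w_i$ before this move is contained in its corner after the move, so $y_i$ need not change. On the turn of $w_i$, by (\ref{eq:rec}), $y_i$ is a convex combination of vectors from the corners $K_{w_i}(P')$ of the possible next positions $P'$. Perform a selection, and let $w_i$ move to the position from whose corner the new $y_i$ was taken. This move defines $W_i^j$, and (\ref{eq:inv}) holds.

After stage $r$, the edges $\{x,w_i\}$ and the branches $W_i^r$ form an $(r+1)$-tree around $x$. Run ${\cal A}$ on the corresponding test tree. The colors that $x$ and $w_i$ receive there are the colors determined by the final position $(X_i^r,W_i^r)$. Let $a$ be the color of $x$, and let $D$ be the number of neighbors of $x$ of color $a$. By (\ref{eq:leaf}), (\ref{eq:inv}) and Lemma \ref{column},
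$$D+\Delta\eta\;\ge\;\sum_{i=1}^\Delta y_i(a)\;=\;u(a)\sum_{i=1}^\Delta Y_{ia}\;\ge\;u(a)\,\Lambda\;=\;d_a+\Lambda\delta .$$
Since $\Delta\eta=\Lambda\delta/2$, it follows that $D>d_a$.
\end{proof}

This yields our main result.

\begin{thm}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $\Delta\ge2$ and $1\le q\le\Delta$, and suppose that $\sqrt{d_1^2+\dots+d_q^2}\le(\sqrt\Delta-\sqrt q)^2$. Then computing a $(d_1,\dots,d_q)$-coloring of $n$-vertex trees of maximum degree $\Delta$ requires at least $c_0\log_\Delta n-3$ rounds for deterministic algorithms, and at least $c_0\log_\Delta\log n-3$ rounds for randomized algorithms.
\end{thm}
\begin{proof}
By Lemma \ref{fail}, a correct deterministic $T$-round algorithm has $Q^{6T+18}>n$. Since $\log Q=O(\log\Delta)$, the first bound follows.

Now consider a randomized $T$-round algorithm, and suppose that $Q^{6T+18}\le\sqrt{\log n}$. A test tree is determined by a center and a set of edges of $H$, so there are fewer than $2^{|V(H)|^2}\le n$ test trees. Give each identifier an independent random string. The algorithm fails on each test tree with probability at most $1/n$. By the union bound, some choice of the strings succeeds on all test trees. Fixing this choice gives a deterministic algorithm that contradicts Lemma \ref{fail}. Hence $Q^{6T+18}>\sqrt{\log n}$, and the second bound follows.
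\end{proof}

Finally, we return to equal defects, and combine Theorem \ref{lower} with Procedure Reserve.

\begin{col}\label{final}
Let $\Delta\ge2$ and $0\le d\le\Delta$.\\
(a) $\chi(\Delta,d)>\Delta-2\sqrt d\,\Delta^{3/4}$.\\
(b) $\frac15\cdot\frac{\Delta^2}{\Delta+d^2}<\chi(\Delta,d)\le8\cdot\frac{\Delta^2}{\Delta+d^2}$.\\
(c) As $\Delta\to\infty$, $\chi(\Delta,d)=(1-o(1))\Delta$ if and only if $d=o(\sqrt\Delta)$.
\end{col}
\begin{proof}
Let $q=\chi(\Delta,d)$. If $q>\Delta$, the lower bounds in (a) and (b) are trivial. Otherwise Theorem \ref{lower} gives $d\sqrt q>(\sqrt\Delta-\sqrt q)^2$. Then
$$\Delta-q=(\sqrt\Delta-\sqrt q)(\sqrt\Delta+\sqrt q)<\sqrt d\,\Delta^{1/4}\cdot2\sqrt\Delta,$$
which is (a). Also $d\sqrt q>\Delta-2\sqrt{\Delta q}$, so $q>\Delta^2/(d+2\sqrt\Delta)^2$. By the Cauchy--Schwarz inequality $(d+2\sqrt\Delta)^2\le5(d^2+\Delta)$, and the lower bound in (b) follows. The upper bound is Corollary \ref{upper}(b) for $d\ge1$, and is given by a legal $(\Delta+1)$-coloring for $d=0$.

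If $d=o(\sqrt\Delta)$, then (a) and $q\le\Delta+1$ give $q=(1-o(1))\Delta$. Otherwise there is an $\epsilon>0$ such that $d\ge\epsilon\sqrt\Delta$ for infinitely many $\Delta$. For these $\Delta$, Corollary \ref{upper}(b) with defect $\lceil\epsilon\sqrt\Delta\,\rceil$ gives $q\le(1+o(1))\Delta/(1+\epsilon^2)$.
\end{proof}

It remains open whether, for fixed $d$, the number $\Delta+1-\chi(\Delta,d)$ of colors saved stays bounded as $\Delta$ grows, and whether Procedure Reserve has the optimal leading constant for $d=\Theta(\sqrt\Delta)$.

\end{document}
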